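# Passive LTI Feedforward Compensation without Feedthrough: A Trichotomy for Balanced Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns output synchronization over signed weighted digraphs by parallel feedforward compensators (PFCs) without direct feedthrough. Li, Lestas and Qiu showed that a PFC with enough feedthrough synchronizes passive agents over every weight-balanced graph whose Laplacian has a simple zero eigenvalue, even if the Laplacian is indefinite. We determine when the feedthrough can be removed on these graphs, for local PFCs that are linear time-invariant (LTI), stable and passive.

For integrator agents, the answer depends on the number $m$ of outputs per agent. If $m$ is even, such PFCs always exist. If $m\ge3$ is odd, they exist exactly when the Laplacian has an even number of negative real eigenvalues. If $m=1$, deciding their existence is PSPACE-complete, and their least order can be exponential in the number of agents. Whenever they exist, they can be chosen so that a change of time scale synchronizes any given real analytic passive agents from any given compact set of initial states.

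We also ask whether one strictly proper LTI compensator can serve integrator agents on a whole family of graphs. For undirected graphs with given bounds on the moduli of the nonzero eigenvalues, this is possible exactly when $m$ is even. For balanced digraphs with at least four nodes and given bounds on the nonzero singular values, a topological obstruction rules it out for every $m$.

## 1. Introduction

Passive agents synchronize under diffusive coupling on every strongly connected balanced graph with nonnegative weights [2]. Negative weights can destroy this property, and most studies of signed Laplacians determine how much antagonism the uncompensated network tolerates. Positive semidefiniteness is characterized through effective resistance in [3] and through passivity in [4], while [5] treats signed digraphs through eventual positivity. More recently, [6] overcomes repelling interactions by a sufficiently large damping gain.

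A parallel feedforward compensator (PFC) changes only the signal that an agent presents to its neighbors. The technique comes from adaptive control [7] and is applied to synchronization in [8]. Li, Lestas and Qiu [1] prove that it synchronizes passive agents even when the Laplacian is indefinite. Their compensator is stable, so its output vanishes at synchrony. It is also passive, so the compensated agents can still be connected to any unsigned balanced network without redesign.

However, this compensator has a direct feedthrough term, which closes an algebraic loop through the whole network. The conclusion of [1] asks whether indefinite Laplacians can be passivated without it. A strictly proper LTI compensator cannot do so literally, because the compensated coupling equals the Laplacian at infinite frequency. The remaining question is whether it can still synchronize the agents. The first-order low-pass approximation proposed in [1] can fail, even on the example graph of that paper (see Example 1).

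Several classical results are related to this question. Parity conditions on the positive real axis govern stabilization by stable controllers [9], also under decentralization [10], but these works do not require passive controllers. Parity also appears in gyroscopic stabilization [11], which suggests our use of skew-symmetric gains. We borrow widely separated scales from the stabilization of matrices [12], and a Noetherian high-gain argument from observer theory [13]. NP-hardness is known for static feedback design, with constraints [14] and without them [15, 16]; here the order of the compensators is free. Unbounded orders occur in near-optimal decentralized $H_\infty$ control [17], whereas our lower bound concerns synchronization alone.

The contributions of this paper are listed below. All graphs in these statements are weight-balanced with a simple zero eigenvalue, and all compensators are finite-dimensional, LTI, stable and strictly proper.

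1. We give a necessary and sufficient condition for local passive PFCs to synchronize integrators on a given graph. The same condition yields global synchronization of linear passive agents and semiglobal synchronization of real analytic ones (Theorem 1).
2. We resolve this condition for every output dimension $m$. It always holds for even $m$, is a parity test for odd $m\ge 3$, and is PSPACE-complete for $m=1$, where exponential order can be necessary (Theorems 2 and 3).
3. We show that a common compensator serves integrators on all undirected graphs within given spectral bounds if and only if $m$ is even. For the corresponding digraphs on four or more nodes there is none, even if it may be centralized, non-passive and continuously tuned to the graph (Theorem 4).

Section 2 collects preliminaries. Section 3 formulates the problem and reduces it to a question about static gains. Sections 4 and 5 treat vector and scalar outputs, respectively. Section 6 treats families of graphs, and Section 7 concludes.

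## 2. Preliminaries

Notation: $\mathbf 1$ is the all-one vector, $\otimes$ is the Kronecker product, and $\bigoplus$ is the direct sum. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $\mathrm{He}\,A=(A+A^H)/2$, and $\operatorname{adj}A$ for the adjugate of $A$.

### 2.1. Signed weighted graphs

A signed weighted digraph on $N\ge2$ nodes is identified with its Laplacian, a real matrix $L$ with $L\mathbf 1=0$. For $i\ne k$, the edge from $k$ to $i$ has weight $-L_{ik}$, of either sign. We call $L$ *admissible* if $\mathbf 1^TL=0$ and zero is a simple eigenvalue.

Fix a matrix $U$ whose columns are an orthonormal basis of $\mathbf 1^\perp$. The admissible Laplacians are exactly the matrices $L=U\hat LU^T$ with $\hat L$ invertible.

Their graphs are strongly connected. Otherwise $L$ would be block triangular after a permutation. One diagonal block would have zero row sums and the other zero column sums, making zero a multiple eigenvalue. Thus the admissible graphs are those of [1, Theorem 3].

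Let $\kappa(L)$ be the number of negative real eigenvalues of $L$, counted with algebraic multiplicity, and put
$$r(L)=-\lambda_{\min}(\mathrm{He}\,\hat L^{-1}).$$
This is the least $r$ with $rL^TL+\mathrm{He}\,L\ge0$, the shortage of passivity used in [1]. With $\boldsymbol L=L\otimes I_m$ and $\boldsymbol U=U\otimes I_m$, define
$$\Delta_L(G)=\det(I+\boldsymbol LG)=(\det\hat L)^m\det\big(\hat L^{-1}\otimes I_m+\boldsymbol U^TG\boldsymbol U\big).\tag{1}$$
A real matrix with positive definite symmetric part has positive determinant. Hence
$$\operatorname{sign}\Delta_L(G)=(-1)^{m\kappa(L)}\quad\text{if $G$ is real and }\mathrm{He}\,G>r(L)I.\tag{2}$$

### 2.2. Passivity and positive real transfer functions

The agents have the form
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad x_i\in\mathbb R^{n_i},\quad u_i,y_i\in\mathbb R^m.$$
An agent is *passive* if it has a $C^1$, positive definite, radially unbounded storage function with $\dot V_i\le y_i^Tu_i$. It is *analytic* if $f_i,g_i,h_i$ are real analytic. An *integrator* is the agent $\dot y_i=u_i$.

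A proper real rational matrix $C(s)$ is *stable* if all its poles have negative real parts. A stable $C$ is *passive*, or positive real, if $\mathrm{He}\,C(j\omega)\ge0$ for all real $\omega$. In that case $\mathrm{He}\,C(s)\ge0$ throughout $\mathrm{Re}\,s\ge0$. Compensators are implemented by minimal realizations.

## 3. Compensators without Feedthrough and Problem Formulation

### 3.1. Problem formulation

A compensator $C$ is placed in parallel with the agents, giving
$$u=-\boldsymbol L(y+y_c),\qquad y_c=C(s)u.\tag{3}$$
It is *local* if $C=\bigoplus_{i=1}^NC_i$ with $m\times m$ blocks. It *synchronizes* the agents if $y_i-y_k\to0$ for all $i,k$ and its own state tends to zero. Unless a set is specified, this is required for every initial state of the closed loop. Since $\sum_iu_i=0$, synchronized integrators reach the average of their initial values.

We call $L$ *$m$-compensable* if some local, stable, strictly proper, passive $C$ synchronizes integrators with $m$ outputs. The design may use $L$, and its order is unrestricted. We study two problems.

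1. Which admissible Laplacians are $m$-compensable?
2. When can one strictly proper compensator serve a family of Laplacians?

### 3.2. Reduction to static gains

The local passive static gains form the cone
$$\mathcal P_m=\Big\{\textstyle\bigoplus_{i=1}^NG_i:\ G_i\in\mathbb R^{m\times m},\ \mathrm{He}\,G_i\ge0\Big\}.$$
In the next two lemmas, $\mathcal L$ is a compact set of admissible $N\times N$ Laplacians. The first lemma turns a path of static gains into a frequency response.

**Lemma 1.** *Let $\nu>0$. Suppose that a path in $\mathcal P_m$ joins $0$ to $\nu I$ and that $\Delta_L\neq0$ on it for all $L\in\mathcal L$. Then there is a local, stable, strictly proper, passive $C$ such that $\mathrm{He}\,C(0)\ge\nu I$ and*
$$\Delta_L(C(s))\ne0\quad\text{for all }\mathrm{Re}\,s\ge0,\ L\in\mathcal L.\tag{4}$$
*If the blocks are identical along the path, then so are the $C_i$.*

**Proof.** Translate the path by $\eta I$, where $\eta>0$ is so small that the determinants remain nonzero and $2\eta\|L\|<1$ on $\mathcal L$. Choose $\rho\in(0,\eta/2)$ such that they are also nonzero at every complex matrix within distance $2\rho$ of the translated path.

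Pick points $G^0=(\nu+\eta)I,\ G^1,\dots,G^K=\eta I$ on this path so that $D_l=G^l-G^{l+1}$ has norm at most $\rho$. Put $S=\eta+\sum_l\|D_l\|$ and choose $\Omega$ with $2S\Omega^{-1/2}\le\rho$. Define
$$C(s)=\theta_K(s)\Big(\eta I+\sum_{l=0}^{K-1}\theta_l(s)D_l\Big),\qquad\theta_l(s)=\frac1{1+s/\Omega^l}.$$
This compensator is local, stable and strictly proper, and $C(0)=G^0$. For $\mathrm{Re}\,s\ge0$ we have
$$|\theta_l|\le\min\{1,\Omega^l/|s|\},\qquad|1-\theta_l|\le|s|/\Omega^l.$$

Suppose first that $|s|\le\Omega^{K-1/2}$. Let $k\ge0$ be the least integer with $|s|\le\Omega^{k+1/2}$, so that $k<K$. Then $|\theta_l|\le\Omega^{-1/2}$ for $l<k$, and $|1-\theta_l|\le\Omega^{-1/2}$ for $l>k$. Since $\eta I+\sum_{l>k}D_l=G^{k+1}$, we obtain
$$\|C(s)-G^{k+1}\|\le\|D_k\|+2S\Omega^{-1/2}\le2\rho.$$
Thus (4) holds at $s$, and $\mathrm{He}\,C(s)\ge(\eta-2\rho)I>0$.

Suppose next that $|s|\ge\Omega^{K-1/2}$. For $l<K$,
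$$|\theta_l|/|\theta_K|\le(1+|s|/\Omega^K)\,\Omega^l/|s|\le2\Omega^{-1/2}.$$
Hence $\|C(s)-\eta\theta_KI\|\le\rho|\theta_K|^2$. In particular $\|\boldsymbol LC(s)\|<1$, which gives (4). On the imaginary axis $\mathrm{Re}\,\theta_K=|\theta_K|^2$, so there $\mathrm{He}\,C\ge(\eta-\rho)|\theta_K|^2I>0$. Therefore $C$ is passive. ∎

The second lemma gives exact convergence, without any detectability assumption on the agents.

**Lemma 2.** *Let $C=(A_c,B_c,C_c)$ be stable and strictly proper, satisfy (4), and have $\mathrm{He}\,C(0)>r(L)I$ for all $L\in\mathcal L$. Realize $C(\varepsilon s)$ as*
$$\varepsilon\dot\xi=A_c\xi+B_cu,\qquad y_c=C_c\xi.$$
*Given passive analytic agents and a compact set of initial states $(x,\xi)$, there is $\varepsilon_0>0$ such that $C(\varepsilon s)$ synchronizes the agents from that set for all $0<\varepsilon<\varepsilon_0$ and $L\in\mathcal L$. For linear agents, one $\varepsilon_0$ serves all initial states.*

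**Proof.** Stack the agents as $\dot x=f(x)+g(x)u$, $y=h(x)$. Put $V=\sum_iV_i$ and $e=\boldsymbol U^Ty$. Let $v_0$ bound $V$ on the initial set, and let $X=\{V\le v_0+1\}$, which is compact.

All integrals below are over an interval $[0,t]$ on which $x$ stays in $X$. The letter $c$ denotes constants independent of $t$, $\varepsilon$, $L$ and the initial state. Uniformity in $L$ follows from continuity and compactness.

*Step 1: the compensator loop.* The matrix $F=A_c-B_c\boldsymbol LC_c$ is Hurwitz, because
$$\det(sI-F)=\det(sI-A_c)\,\Delta_L(C(s)).$$
Put $T=F^{-1}B_c\boldsymbol L\boldsymbol U$ and $\zeta=\xi-Te$. When $\zeta=0$ we have $y_c=C(0)u$. Therefore
$$\varepsilon\dot\zeta=F\zeta-\varepsilon T\dot e,\qquad u=-\boldsymbol UH e-\boldsymbol LC_c\zeta,$$
where $H=(\hat L^{-1}\otimes I_m+\boldsymbol U^TC(0)\boldsymbol U)^{-1}$ has positive definite symmetric part.

It follows that $|u|\le c(|e|+|\zeta|)$. Moreover, $y^Tu=e^T\boldsymbol U^Tu\le-\delta|e|^2+c|\zeta|^2$ for a constant $\delta>0$. Passivity and a quadratic Lyapunov function for $F$ give
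$$V(x(t))+\delta\int|e|^2\le v_0+c\int|\zeta|^2,\tag{5}$$
$$\varepsilon|\zeta(t)|^2+\int|\zeta|^2\le c\varepsilon+c\varepsilon^2\int|\dot e|^2.\tag{6}$$

*Step 2: a bound for $\dot e$.* Define $\phi_0=\boldsymbol U^Th$ and $\phi_{k+1}=(\partial\phi_k/\partial x)f$. The ring of analytic germs at a point is Noetherian. Hence, near each point and for some $d$, the components of $\phi_{d+1}$ are analytic combinations of those of $\phi_0,\dots,\phi_d$.

Differentiating along $f$ gives the same property, on the same neighborhood, for every larger $d$. By compactness, there is $d\ge1$ with
$$|\phi_{d+1}|\le c\,|(\phi_0,\dots,\phi_d)|\quad\text{on }X.$$

Let $A_0$ be the block upper shift with $d+1$ blocks, and let $E_0=[I\ 0\ \cdots\ 0]$. Choose $K_0$ with $A_1=A_0-K_0E_0$ Hurwitz, and let $A_1^TP+PA_1=-2I$. For $\mu\ge1$, the vector $\psi=(\mu^{-k}\phi_k)_{k=0}^d$ satisfies
$$\dot\psi=\mu A_1\psi+\mu K_0e+\chi,\qquad|\chi|\le c(|\psi|+|u|),$$
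with $c$ independent of $\mu$. Fixing $\mu$ large gives
$$\tfrac{d}{dt}(\psi^TP\psi)\le-|\psi|^2+c(|e|^2+|u|^2).$$
Since $|\dot e|\le\mu|\psi|+c|u|$, integration yields
$$\int|\dot e|^2\le c\Big(1+\int|e|^2+\int|\zeta|^2\Big).\tag{7}$$

*Step 3: convergence.* By (5) and (7), $\int|\dot e|^2\le c(1+\int|\zeta|^2)$. For small $\varepsilon$, (6) then gives $\varepsilon|\zeta(t)|^2+\int|\zeta|^2\le c\varepsilon$. By (5), $V\le v_0+c\varepsilon<v_0+1$. Thus $x$ never leaves $X$, and the solution exists for all $t\ge0$.

The signals $e,\dot e,\zeta,\dot\zeta$ are square integrable, so $e\to0$ and $\zeta\to0$. Hence also $\xi\to0$. For linear agents, apply this to the unit ball and use linearity. ∎

**Theorem 1.** *Let $L$ be admissible and let $\nu>\max\{r(L),0\}$. The following statements are equivalent.*

*(a) $L$ is $m$-compensable.*

*(b) A path in $\{G\in\mathcal P_m:\Delta_L(G)\ne0\}$ joins $0$ to $\nu I$.*

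*(c) There is a local, stable, strictly proper, passive $C$ with the following property. For any passive analytic agents and any compact set of initial states, $C(\varepsilon s)$, realized as in Lemma 2, synchronizes the agents from that set for all sufficiently small $\varepsilon>0$.*

**Proof.** Lemmas 1 and 2 show that (b) implies (c). Integrators are linear and passive, and time scaling preserves passivity, so (c) implies (a).

Assume (a), and put
$$G(\sigma)=\sigma^{-1}I+C(\sigma),\qquad0<\sigma\le\infty.\tag{8}$$
Suppose that $\Delta_L(G(\sigma))=0$ for some finite $\sigma$. Then $u_0=-\boldsymbol LG(\sigma)u_0$ for a real $u_0\neq0$, and the closed loop has a solution with $y=\sigma^{-1}e^{\sigma t}u_0$. Since $u_0$ lies in the range of $\boldsymbol U$, this solution does not synchronize, a contradiction.

Thus (8) is a path in $\mathcal P_m$ on which $\Delta_L\ne0$. It starts at $G(\infty)=0$, and $\mathrm{He}\,G(\sigma)\ge\nu I$ for small $\sigma$. By (2), a line segment completes it to $\nu I$. ∎

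**Corollary 1.** *Let $L$ be admissible.*

*(i) If $L$ is $m$-compensable, then $m\kappa(L)$ is even.*

*(ii) If $\kappa(L)=0$, then $L$ is $m$-compensable for every $m$.*

*(iii) A symmetric $L$ is $1$-compensable if and only if $L\ge0$.*

**Proof.** For (i), compare $\Delta_L(0)=1$ with (2). For (ii), use the path $tI$, $0\le t\le\nu$. For (iii), the matrix $\hat L^{-1}+U^TGU$ is symmetric and nonsingular along a path as in (b). It ends positive definite, so it starts positive definite. The converse follows from (ii). ∎

**Remark 1.** For $m=1$, one might replace passivity by the demand that the same local PFCs also synchronize integrators on every strongly connected digraph with positive weights. Condition (b) remains necessary.

Indeed, suppose that entry $i$ of (8) is negative at some $\sigma$. One heavy edge into node $i$, together with sufficiently light other edges, makes $\det(I+L'G(\sigma))$ negative for the resulting Laplacian $L'$. Scaling all weights down makes this determinant zero, which gives a growing disagreement. So (8) must still lie in $\mathcal P_1$, and the proof above applies.

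### Example 1

Example 4 of [1] couples four harmonic oscillators through
$$L=\begin{bmatrix}-1&0&-1&2\\-1&1&0&0\\2&-1&-1&0\\0&0&2&-2\end{bmatrix},\qquad r(L)=\tfrac12.$$
The characteristic polynomial is $\lambda((\lambda+1)^3-9)$. Its nonzero roots are approximately $1.08$ and $-2.04\pm1.80j$.

With the compensators $\nu/(\tau s+1)$, the closed loop has poles asymptotic to $-(1+\nu\lambda)/\tau$ as $\tau\to0$. For every $\nu>r(L)$, two of these are unstable when $\tau$ is small.

Now take
$$C_i(s)=\frac{0.3}{1+s}+\frac{0.3}{1+s/100}.$$
For $\mathrm{Re}\,s\ge0$ we have $\mathrm{Re}\,C_i>0$ and $|\mathrm{Im}\,C_i|\le0.3(0.5+0.1)=0.18$. The points $-1/\lambda$ are approximately $-0.93$ and $0.275\pm0.243j$, so (4) holds. Since $C_i(0)=0.6>r(L)$, Lemma 2 shows that $C(\varepsilon s)$ synchronizes the oscillators globally for small $\varepsilon$.

## 4. Feedforward Compensation with Vector Outputs

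For $\gamma\in\mathbb R^N$, write $\Gamma=\operatorname{diag}\gamma$ and
$$p(\gamma)=\det(I+L\Gamma).$$
When $m=1$, the path in Theorem 1 cannot cross the hypersurface $p=0$. We will show that two output channels can cross it together, even at different points. This requires an algebraic fact, whose short proof we include.

**Lemma 3.** *If $L$ is admissible, then $p$ is irreducible and has degree one in each variable.*

**Proof.** Only column $i$ of $I+L\Gamma$ involves $\gamma_i$, so each degree is at most one. Near $\gamma=0$, put
$$W=(I+L\Gamma)^{-1}L=L-L\Gamma L+L\Gamma L\Gamma L-\cdots.$$
Differentiation gives
$$\partial_i\log p=W_{ii},\qquad\partial_k\partial_i\log p=-W_{ik}W_{ki}.\tag{9}$$

For $i\ne k$, take a shortest directed path from $k$ to $i$. Consider the product of the variables at its interior nodes. This monomial has a nonzero coefficient in $W_{ik}$, because visiting the same nodes in another order would require a shortcut. Thus $W_{ik}\not\equiv0$, and no mixed derivative in (9) vanishes identically.

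In particular, $p$ depends on every variable. A nontrivial factorization of $p$ would have factors in disjoint sets of variables. It would make a mixed derivative of $\log p$ vanish, which is impossible. ∎

**Theorem 2.** *Let $L$ be admissible and $m\ge2$. Then $L$ is $m$-compensable if and only if $m\kappa(L)$ is even. For even $m$, all agents can use the same compensator.*

**Proof.** Necessity is Corollary 1(i). For sufficiency, we construct the path in Theorem 1(b).

*Even $m$.* Choose a real skew-symmetric $J$ with $J^2=-I_m$. For $\mathrm{Re}\,z\ge0$, put
$$G_z=I_N\otimes\big((\mathrm{Re}\,z)I_m+(\mathrm{Im}\,z)J\big)\in\mathcal P_m.\tag{10}$$
Then $\Delta_L(G_z)=|\det(I+zL)|^m$. This has finitely many zeros, and a path from $0$ to $\nu$ in the closed right half-plane can avoid them.

*Odd $m$, with $\kappa(L)$ even.* It suffices to treat $m=3$, since the remaining $m-3$ channels can follow (10).

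By Lemma 3, $p$ and $\partial_1p$ are coprime. Their common real zero set $\Sigma$ therefore has dimension at most $N-2$, and $(0,\infty)^N\setminus\Sigma$ is connected. In this open set, $p=0$ is a smooth hypersurface.

Fix $\eta>0$ with $\eta\|L\|<1$. Join $\eta\mathbf 1$ to $\nu\mathbf 1$ in this open set by a smooth path $\gamma(t)$ transverse to the hypersurface. Let $t_1<\dots<t_k$ be the crossing times. At each of them $p$ changes sign and $\partial_1p\ne0$. By (2), $p$ is positive at both ends, so $k$ is even.

First move from $G=0$ to $G=\eta I$ along a segment. Then assign each of the three output channels its own position on $\gamma(\cdot)$. If the channels are uncoupled, $\Delta_L$ is the product of their three values of $p$. Each channel can therefore move freely between crossing times.

Now let the channels have gain vectors $\gamma,\gamma',\gamma''$. Couple the first two at agent 1 only, by giving $G_1$ off-diagonal entries $\alpha$ and $\beta$. A Schur complement and (9) give the polynomial identity
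$$\Delta_L=p(\gamma'')\big[p(\gamma)p(\gamma')-\alpha\beta\,\partial_1p(\gamma)\,\partial_1p(\gamma')\big].\tag{11}$$

Keep $\gamma''$ fixed with $p(\gamma'')\ne0$. Let $\gamma=\gamma(t_a\pm\tau)$ and $\gamma'=\gamma(t_b\pm\tau)$ for $|\tau|\le\tau_0$, with any indices $a,b$ and either direction for each channel. For small $\tau_0$, the product $p(\gamma)p(\gamma')$ has a fixed sign $s_1$ for $\tau\ne0$. The product $\partial_1p(\gamma)\partial_1p(\gamma')$ has a fixed sign $s_2$ throughout. Choose
$$\alpha=c(\tau_0-|\tau|),\qquad\beta=-s_1s_2\alpha,$$
with $c>0$ small enough to keep $\mathrm{He}\,G_1>0$. The bracket in (11) then has sign $s_1$ throughout, and the coupling vanishes at both ends. Thus any two channels can simultaneously pass one crossing time each.

Move channels 1 and 2 together through all $k$ crossings. Then move channel 3 through them, pairing each of its crossings with a passage of channel 1 over $t_k$, alternately backward and forward. Since $k$ is even, all three channels finish beyond $t_k$. They can then move to $\nu\mathbf 1$. ∎

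## 5. Feedforward Compensation with Scalar Outputs

Corollary 1(iii) shows that parity is insufficient for $m=1$. We now show that no polynomial-time test can replace it unless $\mathrm P=\mathrm{PSPACE}$. We use two published results.

- Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be changed into the other by single-variable flips through satisfying assignments [18].
- Given two rational points of a set defined by polynomial equations and inequalities of bounded degree with rational coefficients, one can decide in PSPACE whether a path in the set joins them [20].

In the first problem, add a variable $x_1$, called the *flag*, which is initially zero. Add two-literal clauses saying that $x_1=1$ forces the target assignment. Negate other variables where necessary so that the initial assignment is $0$.

It is therefore PSPACE-hard to decide, for a 3-CNF formula $\Phi$ satisfied by $0$, whether such flips lead from $0$ to a satisfying assignment with $x_1=1$. When they do, we call the flag *reachable*.

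### 5.1. Encoding a formula by a signed graph

Delete tautological clauses, and repeat literals so that each clause has three. List first, in each clause, a literal that is true at $0$.

Let the variables $x_v$ range over $[0,1]$. Let $\ell_{k1},\ell_{k2},\ell_{k3}$ measure the falsity of the literals in clause $k$: the value is $1-x_v$ for a literal $x_v$, and $x_v$ for its negation. Introduce variables $\alpha_k,\beta_k,w\in[0,1]$ and define
$$\mathcal E=\sum_k\Big[(1-\alpha_k)\ell_{k1}+\alpha_k\big((1-\beta_k)\ell_{k2}+\beta_k\ell_{k3}\big)\Big],$$
$$\pi=(1-w)\,\mathcal E+w(1-x_1).$$
Collect all variables in $z=(x,\beta,\alpha,w)\in[0,1]^n$, and put $Z=\operatorname{diag}z$. Note that $\pi(0)=\pi(\mathbf 1)=0$.

**Lemma 4.** *(i) If the flag is reachable, then a path in $[0,1]^n$ on which $\pi=0$ joins $0$ to $\mathbf 1$.*

*(ii) Suppose a path $z(t)$ in $[0,1]^n$ starts at $0$, ends with $x_1>1/2$, and has $\pi<1/2$ throughout. Then the flag is reachable. The number of flips needed is at most the number of pairs $(t,v)$ with $x_v(t)=1/2$.*

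*(iii) One can compute in polynomial time an integer matrix $R$ such that*
$$q(z):=1-4\pi(z)=\det(I-RZ).$$

**Proof.** (i) Keep $w=0$ and follow the sequence of flips. During any flip, each clause has a literal that remains true. Before the flip, adjust $(\alpha_k,\beta_k)$ to select that literal.

These adjustments can be made with $\mathcal E=0$. To leave the first literal, set $\beta_k$ and then raise $\alpha_k$. To return to it, lower $\alpha_k$. To switch between the other two, move $\beta_k$. Once $x_1=1$, raise $w$ to $1$, and then raise all remaining coordinates.

(ii) Stop the path when $x_1$ first equals $1/2$. Up to and including that time, $1-x_1\ge1/2$, so $\mathcal E<1/2$. Each clause then has a literal with falsity below $1/2$. Hence every rounding of $x(t)$ to a nearest Boolean vector satisfies $\Phi$.

These roundings are the vertices of a face of the cube, and this face contains the roundings at all nearby times. Consequently, all of them are reachable from $0$. At the final time, one has $x_1=1$. A flip of $x_v$ is needed only at a time when $x_v(t)=1/2$, and at most once at that time.

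(iii) We represent an acyclic computation by a determinant, in the manner of [19]. Compute successively
$$o_{x_v}=x_v,\qquad o_{\beta_k}=\beta_k(\ell_{k3}-\ell_{k2}),$$
$$o_{\alpha_k}=\alpha_k(\ell_{k2}+o_{\beta_k}-\ell_{k1}),\qquad o_w=w(1-x_1-\mathcal E),$$
where $\mathcal E=\sum_k(\ell_{k1}+o_{\alpha_k})$. Each entry of $o$ is its own variable times an affine function of earlier entries. Thus $o=Z(d+To)$, with $T$ strictly lower triangular.

Also $\pi=\mathcal E+o_w=c^To$, with no constant term because $\pi(0)=0$. The entries of $c,d,T$ are integers. Since $\det(I-ZT)=1$,
$$q=1-4c^T(I-ZT)^{-1}Zd=\det\big(I-Z(T+4dc^T)\big).$$
Take $R=T+4dc^T$. ∎

Put $M=I-R$, so that $\det M=q(\mathbf 1)=1$. To obtain a balanced Laplacian we add one node. The weights are graded so that the gain at this node cannot open a shortcut. Define
$$\Lambda=\Big(1+\sum_{i,k}|R_{ik}|\Big)^n,\qquad\epsilon=\frac1{8n^2\Lambda},\qquad a=(\epsilon,\epsilon^2,\dots,\epsilon^n)^T,$$
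$$L_\Phi=E^TME,\qquad E=[\,\operatorname{diag}a\ \ {-a}\,].$$
This matrix has size $N=n+1$, rank $n$, and zero row and column sums. It is admissible and computable in polynomial time. For $L=L_\Phi$,
$$p(\gamma)=\det\big(I+M(Y+\gamma_Naa^T)\big),\qquad Y=\operatorname{diag}(a_i^2\gamma_i)_{i\le n}.\tag{12}$$

For $\gamma\in[0,\infty)^N$ and $i\le n$, set
$$z_i=\frac{a_i^2\gamma_i}{1+a_i^2\gamma_i},\qquad b_i=\gamma_Na_i^2(1-z_i),\qquad\lambda_i=\frac{b_i}{1+\sum_kb_k},\qquad\tilde z_i=z_i+\lambda_i(1-z_i).\tag{13}$$
The map $\gamma\mapsto\tilde z$ is continuous, sends $0$ to $0$, and satisfies $z_i\le\tilde z_i\le1$.

**Lemma 5.** *For $L=L_\Phi$ and $\gamma\in[0,\infty)^N$, if $p(\gamma)>0$, then $\pi(\tilde z)<1/2$.*

**Proof.** Put $\varpi=\prod_i(1-z_i)$ and
$$B=\operatorname{adj}(I+MY)M=M\operatorname{adj}(I+YM).$$
The identity $(I+MY)(I-Z)=I-RZ$ gives
$$\varpi\det(I+MY)=q(z),\qquad\varpi B=(I-Z)\operatorname{adj}(I-RZ)M.\tag{14}$$
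Hence $|\varpi B_{ik}|\le\Lambda$. Also, $|q|\le\Lambda$ on the cube.

The two expressions defining $B$ show that $B_{ik}$ depends on neither $Y_{ii}$ nor $Y_{kk}$. Applying the preceding bound with $z_i=z_k=0$ therefore yields
$$|\varpi B_{ik}|\le\Lambda(1-z_i)(1-z_k),\qquad i\ne k.\tag{15}$$
The entry $B_{ii}$ is the coefficient of $Y_{ii}$ in $\det(I+MY)$, so
$$\varpi B_{ii}=(1-z_i)\,q|_{z_i=1}=(1-z_i)\big(q(z)+(1-z_i)\partial_iq(z)\big).\tag{16}$$

By (12), $\varpi p=q(z)+\gamma_N\varpi\,a^TBa$. Since $a_k\le\epsilon a_i$ for $i<k$, (15) bounds the off-diagonal contribution by $2n\Lambda\epsilon\sum_ib_i$. Write $\delta=\tilde z-z$. Using (16) for the diagonal contribution gives
$$\Big|\frac{\varpi\,p(\gamma)}{1+\sum_ib_i}-q(z)-\nabla q(z)^T\delta\Big|\le2n\Lambda\epsilon.$$

If $\gamma_N=0$, then $\delta=0$. Otherwise, for $i<k$,
$$\delta_i\delta_k\le(1-z_i)\lambda_k\le(1-z_i)\,b_k/b_i\le\epsilon^2.$$
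The polynomial $q$ is affine in each variable, so its mixed second derivatives are bounded by $4\Lambda$ on the cube. Taylor's theorem now gives
$$\Big|\frac{\varpi\,p(\gamma)}{1+\sum_ib_i}-q(\tilde z)\Big|\le2n\Lambda\epsilon+2n^2\Lambda\epsilon^2\le\frac12.$$
Thus $p(\gamma)>0$ implies $q(\tilde z)>-1/2$, that is, $\pi(\tilde z)<3/8$. ∎

### 5.2. Complexity and order of the compensators

**Theorem 3.** *(i) Deciding whether an admissible Laplacian with rational entries, given in binary, is $1$-compensable is PSPACE-complete.*

*(ii) For every $K\ge1$, there is a $1$-compensable admissible Laplacian with $N\le13K+2$ nodes and the following property. Every local, stable, strictly proper, passive PFC that synchronizes scalar integrators on it has McMillan degree*
$$D\ge\frac{2^{K-1}}{3N}-N.$$

**Proof.** *Membership.* Let $\nu$ be one plus the sum of the absolute values of the entries of $(L+\mathbf 1\mathbf 1^T/N)^{-1}$. Then $\nu>\max\{r(L),0\}$. By Theorem 1, we must decide whether $(0,I)$ and $(\nu\mathbf 1,(I+\nu L)^{-1})$ are joined by a path in
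$$\{(\gamma,X):\gamma\ge0,\ (I+L\operatorname{diag}\gamma)X=I\}.$$
This set has a quadratic description of polynomial size, so [20] applies.

*Hardness.* We show that $L_\Phi$ is $1$-compensable exactly when the flag is reachable.

Suppose the flag is reachable. Multiply the path of Lemma 4(i) by $1-\tau$, with $\tau>0$ so small that $q$ remains positive and $1/\tau-1>\|M^{-1}\|$. Set $\gamma_N=0$ and recover the other gains from $z$ by (13). By (14), $p>0$ along the resulting path.

This path ends at $Y=(1/\tau-1)I$. Now increase all gains to a common large value. The matrix $M^{-1}+Y+\gamma_Naa^T$ keeps a positive definite symmetric part, so (12) remains nonzero. Theorem 1 shows that $L_\Phi$ is $1$-compensable.

Conversely, let $C$ be a local, stable, strictly proper, passive PFC that synchronizes integrators on $L_\Phi$. Put $\gamma_i(\sigma)=1/\sigma+C_i(\sigma)$. By the proof of Theorem 1, $p(\gamma(\sigma))>0$ for $0<\sigma\le\infty$. As $\sigma$ decreases from $\infty$ to $0$, the point $\tilde z$ starts at $0$ and tends to $\mathbf 1$. Lemmas 5 and 4(ii) show that the flag is reachable. This proves (i).

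*Order.* The degrees of the rational functions $\gamma_i(\sigma)$ sum to at most $D+N$, and $1-z_i$ has the same degree as $\gamma_i$. From (13),
$$1-\tilde z_i=(1-z_i)\Big(1-\frac{a_i^2(1-z_i)}{1/\gamma_N+\sum_ka_k^2(1-z_k)}\Big).$$
Degree is subadditive under sums, products and quotients, so $\deg\tilde z_i\le3(D+N)$. Since $\tilde z_i$ vanishes at $\sigma=\infty$, it equals $1/2$ at most $3(D+N)$ times. By Lemma 4(ii), the flag is reachable in at most $3N(D+N)$ flips.

It remains to give a short formula that needs many flips. We encode the Chinese rings puzzle. For $j=1,\dots,K$, take Boolean variables $A_j,B_j,Q_j$ and the clauses
$$B_j\Rightarrow A_j,\qquad Q_j\Rightarrow\neg A_j,\qquad Q_j\Rightarrow Q_{j-1},$$
$$(A_j\wedge\neg B_j)\Rightarrow B_{j-1},\qquad(A_j\wedge\neg B_j)\Rightarrow Q_{j-2}.$$
Omit clauses containing an index below one, and let $B_K$ be the flag. The zero assignment satisfies the formula.

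Call ring $j$ *off*, *moving* or *on* when $(A_j,B_j)$ equals $(0,0)$, $(1,0)$ or $(1,1)$. To change between off and on, a ring must pass through the moving state. This requires ring $j-1$ to be on and all lower rings to be off. In particular, at most one ring moves at a time. Conversely, whenever this requirement holds, one can set $Q_1,\dots,Q_{j-2}$ in order, toggle ring $j$, and reset them in reverse order.

The available moves are therefore to toggle ring 1, or to toggle the ring just above the lowest ring that is on. These are exactly the steps along the reflected binary Gray code [21]. Ring $K$ first turns on after $2^{K-1}$ steps. So the flag is reachable, and at least $2^{K-1}$ flips are needed.

The formula has $3K$ variables and at most $5K$ clauses. Hence $N\le13K+2$, and $3N(D+N)\ge2^{K-1}$ proves (ii). ∎

**Remark 2.** On every graph in Theorem 3, the static PFC $\nu I$ with $\nu>\max\{r(L),0\}$ synchronizes the agents [1]. Thus, among local passive LTI compensators, removing the feedthrough can raise the least order from zero to an exponential function of $N$.

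## 6. Common Compensators for Families of Graphs

The static PFC of [1] needs only a bound on $r(L)$. We now ask whether this robustness survives without feedthrough. For $b\ge1$, let $\mathcal B_N(b)$ consist of the admissible $N\times N$ Laplacians whose nonzero singular values lie in $[1/b,b]$. Since $r(L)\le b$ on this set, the static PFC $2bI$ serves all of it.

A *continuous design* on a family $\mathcal L$ assigns to each $L\in\mathcal L$ a stable, strictly proper $C^L$ that synchronizes integrators on $L$, with $L\mapsto C^L$ continuous in the $H_\infty$ norm. We require neither locality, passivity nor a bound on the order. A common compensator is a special case.

**Theorem 4.** *Consider integrator agents with $m$ outputs.*

*(i) If $m$ is even, then for each $b\ge1$ there is one stable, strictly proper, passive $m\times m$ compensator with the following property. Used at every agent, it synchronizes the agents for all $N$ and all symmetric $L\in\mathcal B_N(b)$.*

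*(ii) If $m$ is odd and $1\le k\le N-2$, there is no continuous design on the symmetric $L\in\mathcal B_N(1)$ with $\kappa(L)=k$.*

*(iii) If $N\ge4$, then for no $m$ is there a continuous design on the $L\in\mathcal B_N(1)$ with $\kappa(L)$ even.*

**Proof.** (i) Let $\mathcal L$ be the two-node admissible Laplacians whose nonzero eigenvalue $\lambda$ satisfies $1/b\le|\lambda|\le b$. In (10), let $z$ follow the upper semicircle from $0$ to $2b$. Then $1+\lambda z\ne0$ for all these real $\lambda$. Lemmas 1 and 2 give one compensator $C_0$, identical at both nodes, that serves $\mathcal L$.

Subtracting the equations of the two nodes shows that
$$\dot y=u,\qquad u=-\lambda\big(y+C_0(s)u\big)$$
is asymptotically stable for each such $\lambda$. For any symmetric $L\in\mathcal B_N(b)$, orthogonal diagonalization splits the network into these systems and the consensus mode. In the latter mode $u=0$, so the compensator state decays.

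For (ii) and (iii), suppose that a continuous design exists, and put
$$\Psi(L,\sigma)=\frac{\sigma I+(\hat L\otimes I_m)\big(I+\sigma\,\boldsymbol U^TC^L(\sigma)\boldsymbol U\big)}{1+\sigma}.$$
The growing-solution argument in Theorem 1 uses neither locality nor passivity. Together with (1), it shows that $\Psi$ is invertible for $0<\sigma<\infty$.

Moreover, $\Psi$ extends continuously to $\sigma\in[0,\infty]$, with $\Psi(L,0)=\hat L\otimes I_m$ and $\Psi(L,\infty)=I$. Therefore
$$L\mapsto\hat L\otimes I_m\ \text{ is homotopic to a constant in }GL_{m(N-1)}(\mathbb R).\tag{17}$$

(ii) Consider the loop
$$\hat L_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{bmatrix}\oplus(-I_{k-1})\oplus I_{N-2-k},\qquad0\le\theta\le2\pi.$$
It lies in the stated family. The loop $(\hat L_\theta\hat L_0^{-1})\otimes I_m$ makes a full rotation in each of $m$ orthogonal planes. It thus represents $m$ times a generator of $\pi_1(GL^+_{m(N-1)}(\mathbb R))$. This group is $\mathbb Z$ in dimension two and $\mathbb Z/2$ in higher dimensions. For odd $m$ the class is nonzero, contradicting (17).

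(iii) The family contains the Laplacians with $\hat L=Q\oplus I_{N-4}$, $Q\in SO(3)$. The three-form $\operatorname{tr}\big((A^{-1}dA)^{\wedge3}\big)$ on the general linear group is closed. Its pullback under $Q\mapsto\hat L\otimes I_m$ is
$$m\operatorname{tr}\big((Q^{-1}dQ)^{\wedge3}\big).$$
This form is left-invariant. On the standard basis $E_1,E_2,E_3$ of $\mathfrak{so}(3)$, its value is $3m\operatorname{tr}(E_1[E_2,E_3])=-6m$. Its integral over $SO(3)$ is therefore nonzero. By Stokes' theorem, (17) would make the integral zero. ∎

**Remark 3.** For $m\ge2$, Theorem 2 shows that every graph in (iii) is individually $m$-compensable. The same holds in (ii) when $k$ is even and $m\ge3$. These obstructions cannot be detected by testing the graphs one at a time.

## 7. Conclusion

We have determined when local, stable, passive LTI compensators without feedthrough synchronize integrators over a balanced signed graph with a simple zero eigenvalue. They always can in even output dimension. In odd dimension at least three, the parity of the negative real eigenvalues is the only obstruction. In dimension one, the problem is PSPACE-complete and may require exponential order. For a given graph, the positive results extend semiglobally to heterogeneous analytic passive agents.

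Robustness over a family of graphs is a stronger requirement. Within fixed singular-value bounds, it can be retained for undirected graphs in even dimension, but in no dimension for all balanced digraphs on four or more nodes. Nonlinear and time-varying compensators lie outside the scope of these impossibility results.
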